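# A Short Convergence Proof for Online Locally Private Bayesian Optimization, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Bayesian optimization under local differential privacy takes noisy descent steps along the gradient of a compressed Gaussian process surrogate. The main theorem of *Online Differential Privacy Bayesian Optimization with Sliced Wasserstein Compression* asserts that this method has mean squared error $O(t^{-\alpha})$ on strongly convex objectives. We show that the assertion is false as printed, so it cannot be proved at full strength. We give a short, self-contained proof of a corrected theorem, in which the iterates are projected onto the parameter set and the bound contains an additive bias term. Counterexamples show that neither correction can be dropped, and that the bias term has the right order in the compression budget. For projected iterates, the same proof gives the original inequality with no bias term, either when the approximation budgets shrink with the step size or under the orthogonality identity used in the original argument.

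## 1 Introduction

Bayesian optimization (BO) minimizes a function through its values by fitting a Gaussian process (GP) surrogate. Its local form, due to Müller et al. (2021), descends along the posterior mean gradient. Wu et al. (2023) controlled the error of this gradient by the posterior covariance, Sopa et al. (2025) added central differential privacy, and von Rohr et al. (2026) treated noisy evaluations of a fixed objective. The convergence bounds in these analyses account for the bias of the surrogate gradient.

For streaming data, the benchmark is stochastic gradient descent with step sizes $\eta_t=\eta t^{-\alpha}$. Its $O(t^{-\alpha})$ rate goes back to Chung (1954). Non-asymptotic versions were given by Moulines & Bach (2011), Godichon-Baggioni et al. (2021) and Jiang et al. (2024), and under local differential privacy (LDP) by Shi et al. (2025). With biased gradients, one can in general reach only a neighborhood of the minimizer (Ajalloeian & Stich, 2020; Demidovich et al., 2023).

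The source paper, cited below as [S], joins these two lines of work. Its main result, Theorem 4.4, asserts that for $1/2<\alpha<1$ and all $t$ beyond a finite $t_0$, the estimation error $\Delta_t$ satisfies

$$
E\|\Delta_t\|^2\lesssim t^{-\alpha}\left\{\frac{\eta c_pB^2\log(1.25/\delta)}{\lambda\varepsilon^2}+\frac{\eta(L+p\kappa+2B^2)}{\lambda}+\|\Delta_0\|^2\right\}. \tag{1}
$$

Here $L$ bounds the acquisition function, $\kappa$ is a fixed compression budget, and $c_p$ depends on the dimension $p$. The other symbols are defined in Sections 2–4. In (1), the effect of the surrogate error vanishes even though $L$ and $\kappa$ stay fixed. This raises a question:

*How much of (1) is true, and how short can its proof be?*

Our answer has three parts.

- **A short proof.** We bound the mean squared error by a weighted average of the initial error and explicit noise levels, and read the rate off the weights. No smoothness constant or separate initial phase is needed. Table 1 compares this with other arguments.
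- **A sharper compression estimate.** One triangle inequality shows that compression adds $O(p\kappa^2)$ to the squared gradient error. The estimate in [S] is $O(p\kappa)$ and uses an additional bound on the covariances.
- **Counterexamples.** The algorithm of [S] violates (1) in dimension one, for arbitrarily small $\kappa$, with or without projection.

Table 1: Ways of solving the error recursion.

| Reference | Early iterations | Main device |
|---|---|---|
| Godichon-Baggioni et al. (2021) | Separate phase | Sums of products over three ranges |
| Jiang et al. (2024), Lemma 2.4 | Shifted step sizes | Convex comparison function and integral test |
| [S] | Separate phase | Argument imported from Chen et al. (2020) |
| This paper | Same recursion throughout | One weighted average |

The individual ingredients of the upper bound are largely classical. Appendix C credits them.

## 2 Problem Formulation

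Let $z_1,z_2,\ldots$ be i.i.d. observations and let $\Theta\subset\mathbb R^p$ be compact and convex. The target is

$$
\theta^\star=\operatorname{argmin}_{\theta\in\Theta}f(\theta),\qquad f(\theta)=E\,\mathcal L(\theta,z).
$$

Let $K$ be a twice continuously differentiable kernel on $\mathbb R^p$, with reproducing kernel Hilbert space $\mathcal H$. A *dictionary* is a finite set $\mathcal D\subset\Theta$. Given the values of a function $h$ on $\mathcal D$, the GP posterior of its gradient at $\theta$ is $\rho_{\mathcal D}=N(\mu_{\mathcal D},\Sigma_{\mathcal D})$, where

$$
\begin{aligned}
\mu_{\mathcal D}&=\nabla K(\theta,\mathcal D)K(\mathcal D,\mathcal D)^{-1}h(\mathcal D),\\
\Sigma_{\mathcal D}&=\nabla_1\nabla_2^\top K(\theta,\theta)-\nabla K(\theta,\mathcal D)K(\mathcal D,\mathcal D)^{-1}\nabla K(\theta,\mathcal D)^\top .
\end{aligned} \tag{2}
$$

We use the pseudoinverse for singular matrices. The empty dictionary gives the prior, whose mean is zero.

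At round $t$ we take $\theta=\theta_{t-1}$ and $h=\mathcal L(\cdot,z_t)$. Equation (4) of [S] prints a scalar in place of the vector $h(\mathcal D)$. We follow the dimensionally consistent formula in the proof of its Theorem 3.1.

## 3 Methodology

This section recalls the algorithm of [S] and introduces its projected version.

### 3.1 Online Locally Private Bayesian Optimization

Start from an empty dictionary $\mathcal D_0$ and a deterministic $\theta_0\in\Theta$. Round $t$ forms $\tilde{\mathcal D}_t=\mathcal D_{t-1}\cup\{\xi_t\}$, where $\xi_t$ minimizes the acquisition function $\operatorname{tr}\Sigma_{\mathcal D_{t-1}\cup\{\xi\}}$. It then compresses $\tilde{\mathcal D}_t$ to $\mathcal D_t$.

The clipped gradient $g_t$ is the Euclidean projection of $\mu_{\mathcal D_t}$ onto the ball of radius $B$ about the origin. The privacy noise is a fresh, independent $w_t\sim N(0,\sigma^2I_p)$. We write

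$$
\sigma^2=8B^2\log(1.25/\delta)/\varepsilon^2,\qquad G^2=B^2+p\sigma^2,\qquad \Delta_t=\theta_t-\theta^\star,
$$

where $\varepsilon>0$ and $0<\delta<1$. The update in [S] is

$$
\theta_t=\theta_{t-1}-\eta_t(g_t+w_t). \tag{3}
$$

Gaussian noise can carry (3) outside $\Theta$, where convexity is not assumed. We therefore also consider

$$
\theta_t=\Pi_\Theta\{\theta_{t-1}-\eta_t(g_t+w_t)\}, \tag{4}
$$

with $\Pi_\Theta$ the Euclidean projection. Projection is post-processing and has no privacy cost.

### 3.2 Sliced Wasserstein Compression

Compression repeatedly finds the point whose removal leaves the posterior closest to $\rho_{\tilde{\mathcal D}_t}$ in the sliced Wasserstein distance $\mathrm{SW}_2$. It removes that point if the distance is at most $\kappa$. It stops when no such removal is possible.

Our upper bound uses only two properties of the dictionaries:

$$
\operatorname{tr}\Sigma_{\tilde{\mathcal D}_t}\le L_t,\qquad \mathrm{SW}_2(\rho_{\mathcal D_t},\rho_{\tilde{\mathcal D}_t})\le\kappa_t, \tag{5}
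$$

where $L_t$ and $\kappa_t$ are deterministic. In [S], these hold with $L_t=L$ and $\kappa_t=\kappa$, by the definition of $L$ and the stopping rule. All our results remain valid if the compression test ignores the posterior means.

## 4 Theoretical Properties

We use Assumptions 4.1–4.3 of [S], with the smoothness condition omitted.

**Assumption 4.1.** *For all $\theta\in\Theta$ and all $z$, $\|\nabla\mathcal L(\theta,z)\|\le B$.*

**Assumption 4.2.** *For all $z$, $\mathcal L(\cdot,z)\in\mathcal H$ and $\|\mathcal L(\cdot,z)\|_{\mathcal H}\le C$.*

**Assumption 4.3.** *For some $\lambda>0$ and all $\theta,\theta'\in\Theta$,*
$$
f(\theta')\ge f(\theta)+\langle\nabla f(\theta),\theta'-\theta\rangle+\tfrac\lambda2\|\theta'-\theta\|^2 .
$$

Assumptions 4.1 and 4.3 cannot both hold on all of $\mathbb R^p$; see (11). Thus the projection cannot be avoided by enlarging $\Theta$ to the whole space.

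**Theorem 4.4 (corrected).** *Let Assumptions 4.1–4.3 and (5) hold. Run (4) with $\eta_t=\eta t^{-\alpha}$, where $\eta>0$ and $0<\alpha<1$. Define $b$ and $M$ by any one of the following cases that applies.*

*(a) Fixed budgets. If $L_t=L$ and $\kappa_t=\kappa$, set $b=C(\sqrt L+\sqrt p\,\kappa)$ and $M=0$.*

*(b) Shrinking budgets. If $L_t\le\lambda\eta_tL$ and $\kappa_t^2\le\lambda\eta_t\kappa$, set $b=0$ and $M=2C^2(L+p\kappa)$.*

*(c) Orthogonal errors. If $E\langle\Delta_{t-1},g_t-\nabla f(\theta_{t-1})\rangle=0$ for all $t$, set $b=M=0$.*

*Then, with $V=\eta(G^2+M)/\lambda$, every $t\ge1$ satisfies*

$$
E\|\Delta_t\|^2\le\frac{b^2}{\lambda^2}+2Vt^{-\alpha}+e^{-\lambda\eta_tt/2}\bigl(V+\|\Delta_0\|^2\bigr). \tag{6}
$$

To compare with (1), let $A=\max\{1,\sup_{s\ge1}s^\alpha e^{-\lambda\eta s^{1-\alpha}/2}\}$, which is finite. Then (6) gives, for all $t\ge1$,

$$
E\|\Delta_t\|^2\le\frac{b^2}{\lambda^2}+At^{-\alpha}\left\{\frac{24p\,\eta B^2\log(1.25/\delta)}{\lambda\varepsilon^2}+\frac{3\eta(M+B^2)}{\lambda}+\|\Delta_0\|^2\right\}. \tag{7}
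$$

One may replace $A$ by $1$ whenever $\lambda\eta_tt\ge2\alpha\log t$. This is weaker than the condition $\lambda\eta_tt\ge8\alpha\log t$ in the definition of $t_0$ in [S].

In cases (b) and (c), inequality (7) gives (1), with $c_p=24p$ and no restriction on $t$. Case (c) is the identity asserted between equations (8) and (9) of [S]. Case (b) modifies the algorithm. When $\Theta$ has nonempty interior, Lemma B.2 achieves it by choosing a fresh $\tilde{\mathcal D}_t$ of $p+1$ points in each round, so memory stays bounded.

For fixed budgets, the term $b^2/\lambda^2$ cannot be removed.

**Theorem 4.5.** *For every $\kappa\in(0,1]$ there is a problem on $\Theta=[-1,1]$ with a $1$-smooth objective that satisfies Assumptions 4.1–4.3, with*
$$
B=2,\qquad C=\sqrt2,\qquad\lambda=2^{-3/2},\qquad L=\kappa^2/4,
$$
*and has the following property. For every $\eta>0$, $1/2<\alpha<1$ and $(\varepsilon,\delta)$, both (3) and (4), started at $\theta_0=0$ with compression budget $\kappa$, satisfy*
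$$
\liminf_{t\to\infty}E\Delta_t^2>0 .
$$
*If $G^2\sum_{t\ge1}\eta_t^2\le\kappa^2/256$, then $E\Delta_t^2\ge\kappa^2/256$ for all $t$.*

This problem meets every hypothesis of Theorem 4.4 of [S], so (1) fails for any choice of its constants. In particular, the identity in case (c) does not follow from those hypotheses. Here $b^2/\lambda^2=36\kappa^2$, so for small $\eta$ the bias term in case (a) is attained up to an absolute factor.

## 5 Examples

In each example, $p=1$, $\Theta=[-1,1]$, $\theta_0=0$, $0<\kappa\le1$ and $1/2<\alpha<1$. The loss is $\mathcal L(\cdot,z)=f$ for every $z$. Appendix D verifies the claims.

**Example 5.1 (Compression hides the minimizer).** Let $\tau=\kappa/4$, $q(x)=\sqrt{1+x^2}$, and
$$
K(x,y)=q(x)q(y)+\tau^2xy,\qquad f(x)=q(x)-\tau x .
$$
The minimizer is at least $\tau$. Compression retains at most one point, and the resulting gradient never pushes the iterate to the right once it exceeds $\tau/2$. This is the problem in Theorem 4.5.

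**Example 5.2 (A Gaussian kernel).** Let $K(x,y)=\exp\{-\kappa^2(x-y)^2/8\}$ and $f=-K(\cdot,1/2)$. Compression empties the dictionary in every round, and (1) fails for both updates. The failure therefore also occurs for stationary, strictly positive definite kernels.

**Example 5.3 (Escape without projection).** Let $f$ be smooth and positive, equal to $1+x^2$ on $\Theta$, and constant for $|x|\ge2$. Let $K(x,y)=f(x)f(y)$. Then $L=0$, yet the error of (3) has a positive lower bound independent of $t$ and $\kappa$. For small $\kappa$, even (6) in case (a) fails without projection.

## References

[S] Anonymous. Online differential privacy Bayesian optimization with sliced Wasserstein compression. Manuscript.

A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

X. Chen, J. D. Lee, X. T. Tong, and Y. Zhang. Statistical inference for model parameters in stochastic gradient descent. *Annals of Statistics*, 48, 2020.

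K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics*, 25, 1954.

Y. Demidovich, G. Malinovsky, I. Sokolov, and P. Richtárik. A guide through the zoo of biased SGD. arXiv:2305.16296, 2023.

A. Godichon-Baggioni, N. Werge, and O. Wintenberger. Non-asymptotic analysis of stochastic approximation algorithms for streaming data. arXiv:2109.07117, 2021.

L. Jiang, X. Li, A. Milzarek, and J. Qiu. A generalized version of Chung's lemma and its applications. arXiv:2406.05637, 2024.

E. Moulines and F. Bach. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NeurIPS*, 2011.

S. Müller, A. von Rohr, and S. Trimpe. Local policy search with Bayesian optimization. *NeurIPS*, 2021.

A. Rakhlin, O. Shamir, and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012.

E. Shi, J. Xie, B. Jiang, L. Kong, and X. He. Non-asymptotic analysis of online local private learning with SGD. arXiv:2507.07041, 2025.

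G. Sopa, J. Marusic, M. Avella Medina, and J. P. Cunningham. Differentially private hyperparameter tuning using local Bayesian optimization. arXiv:2502.06044, 2025.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

A. von Rohr, C. Vernade, and C. Fiedler. A frequentist analysis of convergence and regret in local Bayesian optimization. arXiv:2612.31563, 2026.

K. Wu, K. Kim, R. Garnett, and J. R. Gardner. The behavior and convergence of local Bayesian optimization. *NeurIPS*, 2023.

## A Background on Kernels and the Sliced Wasserstein Distance

### A.1 Kernel Derivatives

We use one standard fact about kernels (Steinwart & Christmann, 2008, Lemma 4.34). If $K$ is twice continuously differentiable, then the map $\Phi:\theta\mapsto K(\theta,\cdot)$ into $\mathcal H$ is continuously differentiable.

Put $\psi_i=\partial_i\Phi(\theta)$. Differentiating $h(\theta)=\langle h,\Phi(\theta)\rangle$ gives $\partial_ih(\theta)=\langle h,\psi_i\rangle$. Under Assumption 4.2, the loss gradients are therefore locally bounded, uniformly in $z$. Dominated convergence gives $\nabla f=E\nabla\mathcal L$.

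The orthogonal projection onto the span of $\Phi(\mathcal D)$ is $P_{\mathcal D}h=K(\cdot,\mathcal D)K(\mathcal D,\mathcal D)^{-1}h(\mathcal D)$. Thus (2) reads

$$
(\mu_{\mathcal D})_i=\langle h,P_{\mathcal D}\psi_i\rangle,\qquad \operatorname{tr}\Sigma_{\mathcal D}=\sum_{i=1}^p\|(I-P_{\mathcal D})\psi_i\|_{\mathcal H}^2. \tag{8}
$$

### A.2 Sliced Wasserstein Distance

The square of $\mathrm{SW}_2$ is the average squared $2$-Wasserstein distance between one-dimensional projections. For Gaussian laws, with $v$ uniform on the unit sphere,

$$
\mathrm{SW}_2^2\bigl(N(m,\Sigma),N(m',\Sigma')\bigr)=E_v\Bigl[\langle v,m-m'\rangle^2+\bigl(\sqrt{v^\top\Sigma v}-\sqrt{v^\top\Sigma'v}\bigr)^2\Bigr]. \tag{9}
$$

## B Supporting Lemmas

The proof of Theorem 4.4 needs only Lemma B.1. Lemma B.2 shows that case (b) is achievable, and the last two lemmas serve the counterexamples.

**Lemma B.1.** *Under Assumptions 4.1–4.2 and (5), if $\theta_{t-1}\in\Theta$, then*
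$$
\|g_t-\nabla\mathcal L(\theta_{t-1},z_t)\|\le C(\sqrt{L_t}+\sqrt p\,\kappa_t).
$$

*Proof.* Let $h=\mathcal L(\cdot,z_t)$. Clipping is nonexpansive and fixes $\nabla h(\theta_{t-1})$. By (8) and Cauchy–Schwarz,
$$
\|g_t-\nabla h(\theta_{t-1})\|^2\le\sum_i\langle h,(I-P_{\mathcal D_t})\psi_i\rangle^2\le C^2\operatorname{tr}\Sigma_{\mathcal D_t}.
$$
The function $v\mapsto\sqrt{v^\top\Sigma v}$ has $L^2$ norm $\sqrt{\operatorname{tr}\Sigma/p}$ on the sphere. By (9), (5) and the triangle inequality in $L^2$, we get $\sqrt{\operatorname{tr}\Sigma_{\mathcal D_t}/p}\le\sqrt{L_t/p}+\kappa_t$. ∎

**Lemma B.2.** *Suppose $\Theta$ has nonempty interior. For every $\theta\in\Theta$, dictionaries of $p+1$ points can make $\operatorname{tr}\Sigma_{\mathcal D}$ arbitrarily small.*

*Proof.* Choose a basis $v_1,\ldots,v_p$ with every $\theta+v_j\in\Theta$. For $0<d\le1$, take $\mathcal D=\{\theta,\theta+dv_1,\ldots,\theta+dv_p\}\subset\Theta$. The span of $\Phi(\mathcal D)$ contains $\{\Phi(\theta+dv_j)-\Phi(\theta)\}/d$, which tends to the derivative of $\Phi$ along $v_j$ as $d\to0$. Each $\psi_i$ is a fixed linear combination of these derivatives. Now apply (8). ∎

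**Lemma B.3.** *If $p=1$, $\|h\|_{\mathcal H}\le C$ and $\mathcal D\subset\tilde{\mathcal D}$, then $\mathrm{SW}_2^2(\rho_{\mathcal D},\rho_{\tilde{\mathcal D}})\le(1+C^2)\Sigma_{\mathcal D}$.*

*Proof.* By (8), the means differ by $|\langle h,P_{\tilde{\mathcal D}}(I-P_{\mathcal D})\psi_1\rangle|\le C\sqrt{\Sigma_{\mathcal D}}$, and $0\le\Sigma_{\tilde{\mathcal D}}\le\Sigma_{\mathcal D}$. Substitute in (9). ∎

**Lemma B.4.** *Let $\Theta=[-1,1]$, $\theta_0=0$, $\theta^\star\ge\tau>0$ and $\alpha>1/2$. Suppose that $g_t\ge0$ whenever $\theta_{t-1}>\tau/2$. Then, for either (3) or (4), $\liminf_tE\Delta_t^2>0$. If $G^2\sum_{t\ge1}\eta_t^2\le\tau^2/16$, then $E\Delta_t^2\ge\tau^2/16$ for all $t$.*

*Proof.* Let $U(x)=\max\{x-\tau/2,0\}^2$. Its derivative is $2$-Lipschitz, so $U(x+y)\le U(x)+U'(x)y+y^2$. Moreover, $U(\Pi_\Theta x)\le U(x)$ and $U'(\theta_{t-1})g_t\ge0$. Writing $\mathcal F_t$ for the history through round $t$, we obtain

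$$
E[U(\theta_t)\mid\mathcal F_{t-1}]\le U(\theta_{t-1})+\eta_t^2G^2. \tag{10}
$$

Choose $n\ge0$ with $G^2\sum_{t>n}\eta_t^2\le\tau^2/16$, and let $\mathcal E=\{\theta_n\le\tau/2\}$. This event is certain if $n=0$. Otherwise it has positive probability, because $w_n$ is an independent nondegenerate Gaussian.

For $t\ge n$, summing (10) gives $E[U(\theta_t)\mid\mathcal E]\le\tau^2/16$. Since $x\le\tau/2+\sqrt{U(x)}$, Jensen's inequality yields $E[\theta_t\mid\mathcal E]\le3\tau/4$. Hence $E\Delta_t^2\ge P(\mathcal E)\,\tau^2/16$, which proves both claims. ∎

## C Discussions

### C.1 Sources of the Argument

The Cauchy–Schwarz step in Lemma B.1 is Lemma 1 of Wu et al. (2023), and Lemma B.2 adapts their observation about $p+1$ points. Both are reproved above. The treatment of clipping and the use of (9) appear in [S].

Absorbing a bias by Young's inequality is standard; see Demidovich et al. (2023). Bounding the early error through bounded gradients and strong convexity follows Rakhlin et al. (2012). Ajalloeian & Stich (2020) show that a bias term is unavoidable for general biased oracles. Theorem 4.5 establishes this for the particular algorithm of [S].

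The closest earlier convergence argument is that of Moulines & Bach (2011), who also split the iterations at $t/2$. Reading one step as a convex combination appears in Lemma 2.5 of Jiang et al. (2024).

### C.2 What Is Simpler

Three choices shorten the proof.

1. We compare $g_t$ directly with the sample gradient. This removes the auxiliary population surrogate of [S] and the decomposition built on it.
2. We bound the quadratic term using $\|g_t\|\le B$. This removes smoothness, and with it the initial phase in which the recursion of [S] can expand.
3. We cap the averaging weight at one, so every step is a convex combination. The weights then sum to one, and no sum of step sizes or squared step sizes has to be evaluated.

### C.3 Limitations

Theorem 4.4 concerns the projected update. We do not claim that one greedy acquisition per round achieves case (b). The design in Lemma B.2 relies on exact loss evaluations, as in the model of [S], and becomes ill-conditioned as its points approach one another. We do not examine the privacy, dictionary-size or nonconvex theorems of [S].

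## D All Technical Proofs

*Proof of Theorem 4.4.* Write $a_t=E\|\Delta_t\|^2$. Add Assumption 4.3 for the pairs $(\theta,\theta^\star)$ and $(\theta^\star,\theta)$, and use the optimality condition $\langle\nabla f(\theta^\star),\theta-\theta^\star\rangle\ge0$. Together with Assumption 4.1, this gives

$$
\lambda\|\theta-\theta^\star\|^2\le\langle\nabla f(\theta),\theta-\theta^\star\rangle\le B\|\theta-\theta^\star\|,\qquad\theta\in\Theta. \tag{11}
$$

In particular, $a_t\le B^2/\lambda^2$.

**One step.** Put $e_t=g_t-\nabla\mathcal L(\theta_{t-1},z_t)$. Since $z_t$ is independent of $\theta_{t-1}$,

$$
2E\langle\Delta_{t-1},g_t\rangle=2E\langle\Delta_{t-1},\nabla f(\theta_{t-1})+e_t\rangle\ge\lambda a_{t-1}-b^2/\lambda-\eta_tM .
$$

In cases (a) and (b), the inequality follows from (11), the bound $2\langle\Delta,e\rangle\ge-\lambda\|\Delta\|^2-\|e\|^2/\lambda$, and Lemma B.1, which gives $\|e_t\|^2\le b^2+\lambda\eta_tM$. In case (c), $E\langle\Delta_{t-1},e_t\rangle=0$ and (11) suffices.

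The projection $\Pi_\Theta$ is nonexpansive and fixes $\theta^\star$. Also $\|g_t\|\le B$, and $w_t$ is centered and independent of $(\theta_{t-1},g_t)$. With $r_t=b^2/\lambda^2+Vt^{-\alpha}$, it follows that

$$
a_t\le a_{t-1}-2\eta_tE\langle\Delta_{t-1},g_t\rangle+\eta_t^2G^2\le(1-\lambda\eta_t)a_{t-1}+\lambda\eta_tr_t .
$$

If $\lambda\eta_t>1$, we have directly $a_t\le B^2/\lambda^2\le\eta_tB^2/\lambda\le r_t$. So, with $\gamma_t=\min\{1,\lambda\eta_t\}$,

$$
a_t\le(1-\gamma_t)a_{t-1}+\gamma_tr_t\qquad\text{for every }t\ge1. \tag{12}
$$

**Averaging.** Iterating (12) bounds $a_t$ by a convex combination of $a_0,r_1,\ldots,r_t$. The entries $r_s$ with $s>t/2$ are at most $b^2/\lambda^2+2Vt^{-\alpha}$. The remaining entries are at most $b^2/\lambda^2+V+a_0$, and their total weight is

$$
\prod_{t/2<s\le t}(1-\gamma_s)\le e^{-\lambda\eta_tt/2},
$$

because there are at least $t/2$ factors, each at most $e^{-\lambda\eta_t}$. This proves (6). ∎

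*Proof of Theorem 4.5.* Take Example 5.1, and put $u(x)=q'(x)=x/q(x)\in(-1,1)$.

**The assumptions hold.** The functions $q(x)$ and $\tau x$ are linearly independent, so the form of $K$ makes them an orthonormal basis of $\mathcal H$. Hence $\|f\|_{\mathcal H}=\sqrt2$. We have $|f'|=|u-\tau|\le2$. The second derivative $f''=q^{-3}$ is at most $1$ everywhere and at least $2^{-3/2}$ on $\Theta$. The minimizer is $\theta^\star=\tau/\sqrt{1-\tau^2}\in[\tau,1)$.

**Compression leaves at most one point.** In this basis, $\psi_1=(u(\theta),\tau)$ and $\Phi(\xi)=q(\xi)\,(1,\tau u(\xi))$. If $\xi\in\mathcal D$, then (8) gives, for every real $\theta$,

$$
\sqrt{\Sigma_{\mathcal D}}\le\bigl\|\psi_1-u(\theta)\,(1,\tau u(\xi))\bigr\|=\tau\,|1-u(\theta)u(\xi)|\le2\tau .
$$

Thus $L=4\tau^2=\kappa^2/4$ bounds the acquisition function uniformly. By Lemma B.3, every nonempty $\mathcal D\subset\tilde{\mathcal D}_t$ satisfies

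$$
\mathrm{SW}_2^2(\rho_{\mathcal D},\rho_{\tilde{\mathcal D}_t})\le12\tau^2<\kappa^2 .
$$

Compression therefore cannot stop while two or more points remain, whichever points were acquired.

**The gradient has a fixed sign beyond $\tau/2$.** Suppose $\theta=\theta_{t-1}>\tau/2$. Since $\tau\le1/4$, we have $u(\theta)\ge u(\tau/2)\ge\tau/4\ge\tau^2$. If $\mathcal D_t$ is empty, then $g_t=0$. If $\mathcal D_t=\{\xi\}$, then

$$
\mu_{\mathcal D_t}=\frac{q(\xi)f(\xi)}{K(\xi,\xi)}\bigl\{u(\theta)+\tau^2u(\xi)\bigr\}\ge0,
$$

because $f>0$. Clipping preserves the sign. Lemma B.4 now gives both conclusions, since $\tau^2/16=\kappa^2/256$. ∎

*Verification of Example 5.2.* Here $\|f\|_{\mathcal H}=1$ and $\|\psi_1\|_{\mathcal H}=\kappa/2$, so we may take $B=C=1$. With $y=\kappa(x-1/2)/2$,
$$
f''(x)=(\kappa^2/4)(1-y^2)e^{-y^2/2}.
$$
Since $|y|\le3/4$ on $\Theta$, the objective is smooth and strongly convex there, with $\theta^\star=1/2$.

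Every dictionary, including the empty one, has $\Sigma_{\mathcal D}\le\kappa^2/4$. By Lemma B.3, every distance tested during compression is at most $\kappa/\sqrt2$. Hence $\mathcal D_t=\emptyset$ and $g_t=0$ for all $t$. Lemma B.4 applies with $\tau=1/2$. ∎

*Verification of Example 5.3.* The space $\mathcal H$ is spanned by the unit vector $f$. The assumptions hold with $C=1$, $\lambda=2$, $B=\max|f'|$ and $\theta^\star=0$. Every nonempty dictionary spans $\mathcal H$, so $L=0$ and $b^2/\lambda^2=\kappa^2/4$ in case (a).

Since $\psi_1=f'(\theta)f$, we have $g_t=0$ whenever $f'(\theta_{t-1})=0$. In particular, (3) gives $\theta_1=-\eta w_1$. Put $R=\sigma(\sum_{t\ge2}\eta_t^2)^{1/2}$. Kolmogorov's maximal inequality gives

$$
P\Bigl(\sup_{n\ge2}\Bigl|\sum_{t=2}^n\eta_tw_t\Bigr|\le2R\Bigr)\ge\frac34 .
$$

On the intersection of this event with the independent event $\{-\eta w_1\ge2+2R\}$, induction shows that $g_t=0$ and $\theta_t\ge2$ for all $t\ge1$. Consequently,

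$$
E\Delta_t^2\ge3\,P(-\eta w_1\ge2+2R)>0 .
$$

This lower bound is independent of $t$ and $\kappa$, and it exceeds $\kappa^2/4$ for small $\kappa$. ∎
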